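# Four Channels for ZZ-Net: The Pooling Width of Complete Encoders for 2D Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

A ZZ-net turns a 2D cloud of $m$ points into a tensor of pairwise features and sums each row. We ask how many real channels this sum needs when the later layers are unrestricted. We prove that four suffice for every $m$. One fixed polynomial, applied entrywise, gives row sums that determine every cloud up to rotation and permutation, and that allow universal rotation equivariant approximation. For $m\ge31$, three channels cannot determine every cloud, however they are computed.

The answer changes for independently rotated clouds in correspondence, if points may lie at the origin. With entrywise early layers, two clouds need $\Theta(m)$ channels, and this many give universality on all pairs of clouds. For three or more clouds with $m\ge6$, no number of channels separates all inputs.

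## 1. Introduction

Networks for shapes, molecules and image correspondences often compute a feature for every pair of points. Each such channel takes memory quadratic in the number of points, so it matters how many channels an expressivity guarantee requires. We study this question for the ZZ-net of Bökman, Kahl and Flinth [2], whose universality theorem does not bound the width.

**Encoders.** Identify the plane with $\mathbb C$ and the rotations with the unit circle $\mathbb S$. A *configuration* of $k$ clouds in correspondence is a tuple $P=(p_0,\dots,p_{m-1})$ with $p_i\in\mathbb C^k$. The torus $\mathbb T=\mathbb S^k$ rotates the clouds independently, and $S_m$ permutes the points. Two configurations are *equivalent* if these actions take one to the other.

An *encoder with $\ell$ channels* is a continuous, rotation invariant and permutation equivariant map
$$V(P)=(v_0,\dots,v_{m-1})\in(\mathbb R^\ell)^m .$$
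It is *complete* if the multiset of the $v_i$ determines $P$ up to equivalence. It is *entrywise* if, for some continuous $\varphi$,
$$v_i=\sum_j\varphi(e_{ij}),\qquad e_{ij}=\big(|p_i|^2,\ |p_j|^2,\ \overline{p_i}\,p_j\big)\in\mathbb R^{4k}.\tag{1}$$
Products and moduli are taken coordinatewise.

In the architectures $\mathcal{NR}^+(m)$ and $\mathcal{NR}_2^+(m)$ of [2], the early layers and the invarization step form an encoder. We restrict only this part of the network. The late layers, which act on vectors, may have any size.

Our main contribution is the following account of the least number of real channels of a complete entrywise encoder.

| Clouds | Channels | Range | Theorems |
|---|---|---|---|
| $k=1$ | exactly $4$ | $m\ge31$ (at most $4$ for all $m$) | 1, 2 |
| $k=2$ | between $m-3$ and $8m+1$ | $m\ge5$ | 3 |
| $k\ge3$ | no finite number | $m\ge6$ | 4 |

Both upper bounds come with universality for equivariant functions. In particular, $\mathcal{NR}_2^+(m)$ is universal on all pairs of clouds, which [2] proves only on a restricted domain. The lower bounds for $k\ge2$ use points that lie at the origin in some clouds but not in others. Without such points, $4k$ channels suffice.

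### 1.1 Related work

The universality proof in [2] lets a single point reconstruct the whole cloud. Completeness proofs for geometric Weisfeiler–Leman tests reconstruct it in a similar way from a point or a tuple [6, 10]. Dym and Gortler [8] and Amir et al. [1] make such results quantitative: about twice as many generic features as input dimensions separate all inputs. The resulting widths are linear in $m$ [10]. The recent complete architecture of Dym, Amir, Dang and Morris [7] also uses linearly many heads for global separation. Constant width is known to separate a given pair of inputs [1, 7] and to suffice for message passing with discrete labels [3]. We know of no published width bound independent of $m$ for separating all planar clouds at once.

Our genericity step is the dimension count of [1, 8], organized by rank as in unlabeled sensing [16]. The new ingredient is a rank inequality for planar clouds, Proposition 3, which gives the optimal constant.

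Wagstaff et al. [17] and Syed, Nambiar and Siegel [15] prove Borsuk–Ulam lower bounds for models that pool the whole input into one vector. These do not apply directly to an encoder, which keeps $m$ vectors, but we use their basic idea in Theorem 3. The topology behind Theorem 2 is familiar from phase retrieval [5, 9]. The example in Theorem 4 is a small Cai–Fürer–Immerman twist [4], and related failures occur for sign invariant spectral networks [11].

**Notation.** The first cloud of $P$ is $Z=(z_i)$, and the second is $X=(x_i)$. The set $\mathcal R_k(m)$ consists of the continuous, permutation invariant, complex valued functions with $f(\theta P)=\theta_1f(P)$ for $\theta\in\mathbb T$. We write $\mathcal R(m)=\mathcal R_1(m)$. A *symmetry* of $P$ is a $\theta\in\mathbb T$ for which $\theta P$ is a permutation of $P$.

The *view* of point $i$ is the measure $\mu_i(P)=\sum_j\delta_{e_{ij}}$, so (1) reads $v_i=\int\varphi\,d\mu_i$. A point is *full* if none of its $k$ coordinates vanishes. We let $\Omega_k$ be the set of configurations in which every point is full or zero. Note that $\Omega_1=\mathbb C^m$. Approximation is always uniform on compact sets.

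## 2. Encoders for $\mathcal R(m)$

### 2.1 From encoders to networks

The natural first attempt is to make each $v_i$ determine the view of its point. A standard argument shows that this is expensive.

**Proposition 1.** *Let $k=1$. If $v_0$ determines $\mu_0$, then $\ell\ge2m-1$.*

Indeed, $v_0$ is then injective on the set $\{z_0>0,\ |z_1|<\dots<|z_{m-1}|\}$, which is open in $\mathbb R^{2m-1}$, and invariance of domain applies.

A narrow encoder must therefore spread the information over the points. The following property is enough for approximation. A *level set* of $V(P)$ is a maximal set of indices with equal $v_i$.

**Definition.** An encoder is *faithful* on an invariant set $\Omega$ of configurations if:

1. it is complete on $\Omega$;
2. whenever all symmetries of $P\in\Omega$ have $\theta_1=1$, some level set $L$ of $V(P)$ has $\sum_{i\in L}z_i\ne0$.

**Proposition 2.** *Let $V$ be faithful on $\Omega$, and let $K\subset\Omega$ be compact. On $K$, every continuous invariant function is a continuous symmetric function of $V$. Moreover, every $f\in\mathcal R_k(m)$ is a uniform limit on $K$ of functions*
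$$\Psi(P)=\sum_i G\big(v_i,I(P)\big)\,z_i,\qquad I(P)=\Big(\sum_j v_j^\beta\Big)_{|\beta|\le2m},\tag{2}$$
*where $G$ is continuous and $\beta$ runs over multi-indices.*

The proof is in Section A.1. For an entrywise encoder, (2) fits the architectures of [2]. The first equivariant layer produces the $e_{ij}$ by copying entries of the tensors $Z\otimes\overline Z$, $X\otimes\overline X$. The other early layers mix channels to approximate $\varphi$. The late layers approximate $I$ and $G$, and the vector unit is the identity. These approximations are possible with any continuous non-polynomial activation [13].

### 2.2 Four channels are enough

Call real polynomials $\varphi_1,\dots,\varphi_n$ on $\mathbb R^{4k}$ *generic* if they have degree $2m^2$ and all their coefficients, taken together, are algebraically independent over $\mathbb Q$. Almost every choice of coefficients is generic.

**Theorem 1.** *For all $k$ and $m$, and generic $\varphi_1,\dots,\varphi_{3k}$, the entrywise encoder*
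$$v_i=\Big(|p_i|^2,\ \sum_j\varphi_1(e_{ij}),\ \dots,\ \sum_j\varphi_{3k}(e_{ij})\Big)\in\mathbb R^{4k}$$
*is faithful on $\Omega_k$. In particular, four real channels are complete on all single clouds, and $\mathcal{NR}^+(m)$ is universal for $\mathcal R(m)$ with an entrywise encoder of two complex channels.*

The first entry has the form (1), since it equals $\sum_j|p_i|^2/m$. Repeated points and symmetric clouds are allowed.

*Proof sketch.* We outline the case $k=1$. The full proof is in Sections A.2 and A.3.

**Step 1: Counting equations.** Suppose two inequivalent clouds have the same multiset of features. Match their points accordingly, and let $\rho$ be the dimension spanned by the differences of matched views. The three polynomials then satisfy $3\rho$ independent linear equations.

**Step 2: Counting parameters.** The rank $\rho$ can be much smaller than $m$. However, linear relations between views force multiplicative relations between the phases of the points. We show that the two clouds have at most $3\rho-1$ free parameters up to rotation, which is one too few to satisfy the equations. ∎

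The hidden early layers can be narrow as well. Deep ReLU networks of width $a+b+2$ approximate every continuous map $\mathbb R^a\to\mathbb R^b$ [12]. For one cloud, no tensor layer therefore needs more than five complex channels.

### 2.3 Three channels are not enough

The next result covers all encoders, including those with further sums inside their early layers.

**Theorem 2.** *Let $k=1$ and $m\ge31$. There is a compact set of pairs $(Z,Z')$ of inequivalent clouds such that every encoder with three channels has $V(Z)=V(Z')$ for one of these pairs.*

The proof is in Section A.4. Since the set of pairs does not depend on the encoder, the theorem also bounds the approximation error. Take the vector valued invariant $I$ of (2), built from the encoder of Theorem 1. Then $\|I(Z)-I(Z')\|$ has a positive minimum $2\delta$ on these pairs. Every function of a three-channel encoder approximates $I$ with error at least $\delta$, even if the encoder is chosen for this target.

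## 3. Encoders for $\mathcal R_2(m)$

For pairs of clouds, [2] proves that the basic architecture $\mathcal{NR}_2(m)$ is not universal. It proves universality of $\mathcal{NR}_2^+(m)$ on the sets where $a|z_i|\le|x_i|$ for all $i$, with $a>0$ fixed. This restriction can be removed, but entrywise encoders then need linearly many channels.

**Theorem 3.** *Let $k=2$.*

*(i) The entrywise encoder given by $8m+1$ generic polynomials is faithful on all configurations. Hence $\mathcal{NR}_2^+(m)$ is universal for $\mathcal R_2(m)$.*

*(ii) Let $m\ge5$. No entrywise encoder with $\ell\le m-4$ channels is complete. Moreover, there are a polynomial $f\in\mathcal R_2(m)$ and a compact set $K$ such that*
$$\sup_{P\in K}\big|f(P)-H(V(P),Z)\big|\ge2$$
*for every such encoder $V$ and every function $H$.*

The function $H$ includes arbitrary late layers and vector units. The proof is in Section A.5.

The reason for the change is as follows. In a single cloud, every nonzero point sees the whole input, so all of them take part in encoding it. In a pair of clouds, the relevant information may be visible to only two points, and it must then pass through their channels.

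## 4. More than two clouds

### 4.1 An obstruction for tensors of order two

An *order-two encoder* starts from the $k$ tensors $Z\otimes\overline Z,X\otimes\overline X,\dots$. It applies any number of continuous entrywise maps and permutation equivariant affine layers between tensors of order at most two.

**Theorem 4.** *Let $k\ge3$. If $m\ge6$, no order-two encoder is complete. If $m\ge7$, the functions $H(V(P),Z)$ with $V$ entrywise do not approximate all of $\mathcal R_k(m)$.*

The proof is in Section A.6. With three clouds, the points can link the clouds in a cycle that no single point sees in full.

### 4.2 Limitations of the results

The polynomials in Theorem 1 have high degree, and we make no claim about their conditioning or about training. Our constructions use sums in the late layers, so they do not cover the basic architecture $\mathcal{NR}(m)$.

Theorem 2 concerns completeness and invariant outputs. We do not know whether fewer than four entrywise channels suffice for $\mathcal R(m)$ alone, where the vector unit carries additional information. The lower bound in Theorem 3 is proved only for entrywise encoders.

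## 5. Conclusions

A single planar cloud can be encoded without loss by four row sums per point, and four is optimal for $m\ge31$. For entrywise encoders on unrestricted inputs, a second cloud raises the requirement to order $m$, and a third makes completeness impossible. It remains open whether a second round of summation restores constant width for all pairs of clouds.

## A. Proofs

Primes mark quantities that belong to a second configuration $P'$. We use one observation repeatedly.

**Lemma 1.** *If $p_i$ is full and $\mu_i=\mu'_j$, then $\theta=p'_j/p_i$ lies in $\mathbb T$, and $P'$ is a permutation of $\theta P$.*

*Proof.* The first components of the views give $|p_i|=|p'_j|$. The last components give $\overline{p_i}P=\overline{p'_j}P'$ as multisets. Finally, $\overline{p_i}/\overline{p'_j}=p'_j/p_i$. ∎

### A.1 Proof of Proposition 2

We may assume that $K$ is invariant. Polynomials of degree at most $2m$ interpolate arbitrary values on $2m$ points. Hence $I(P)$ determines the multiset of the $v_i$, and by completeness it determines $P$ up to equivalence. Since $K$ is compact, every continuous invariant function on $K$ equals $g\circ I$ for a continuous $g$ on $I(K)$. Tietze's theorem extends $g$ to the ambient space.

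Now let $f\in\mathcal R_k(m)$, and put $J_\beta(P)=\sum_iv_i^\beta z_i$ for $|\beta|\le2m$. If $J(P)=0$, interpolation shows that every level set has sum zero. By faithfulness, $P$ then has a symmetry with $\theta_1\ne1$. This gives $f(P)=\theta_1f(P)$, so $f(P)=0$.

For $\delta>0$, the function $f\overline{J_\beta}/(\delta+\|J\|^2)$ is continuous and invariant, so it equals $g_\beta\circ I$ on $K$. With $G(v,I)=\sum_\beta g_\beta(I)v^\beta$, formula (2) gives
$$|f-\Psi|=|f|\,\frac{\delta}{\delta+\|J\|^2}.$$
As $\delta\downarrow0$, the right side decreases to zero at every point of $K$. Dini's theorem makes the convergence uniform. ∎

### A.2 A rank inequality

For two configurations, let $\mathbb F(P,P')$ be the field generated over $\mathbb Q$ by the real coordinates of all $e_{ij}$ and $e'_{ij}$. Its transcendence degree is our count of free parameters.

**Proposition 3.** *Let $P,P'\in\Omega_k$. Let $M$ be a nonempty set of index pairs $a=(i,j)$ with $|p_i|=|p'_j|\ne0$. Assume that:*

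- *every nonzero point of $P$ occurs as a first index, and every nonzero point of $P'$ occurs as a second index;*
- *$D_a=\mu_i-\mu'_j$ is nonzero for every $a\in M$.*

*If the $D_a$ span a space of dimension $\rho$, then*
$$\operatorname{trdeg}\mathbb F(P,P')\le k(3\rho-1).$$

*Proof.* Choose $B\subset M$ indexing a basis of the span. By the assumptions on $M$, the nonzero points of $P$ and of $P'$ have the same set of modulus vectors. Let $t$ be its size.

Differences $D_a$ belonging to different moduli have disjoint supports. Hence $t\le\rho$, and
$$D_a=\sum_b\kappa_{ab}D_b,\tag{3}$$
where $b$ runs over the elements of $B$ with the same modulus as $a$.

**The group of phases.** For $a=(i,j)$, put $g_a=\overline{p_i}/|p_i|$ and $h_a=\overline{p'_j}/|p'_j|$. Both lie in $\mathbb T$. Rotating $P$ and $P'$ changes no view, so we may assume that $g_b=h_b=1$ for one $b\in B$.

Let $\Lambda$ be the group generated by all $g_a$ and $h_a$. It contains the phases of all nonzero points. Let $U$ consist of the elements of $\Lambda$ that have a positive power in the subgroup generated by the $g_b,h_b$ with $b\in B$. Then $U$ has rank at most $2\rho-2$. The quotient $\Lambda/U$ is finitely generated and torsion-free, so
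$$\Lambda\cong U\times\mathbb Z^d$$
for some $d\ge0$.

The conjugate of a unit complex number is its inverse. Thus every element of $\mathbb F(P,P')$ is algebraic over the field generated by the coordinates of the $t$ moduli and of the elements of $\Lambda$. It follows that
$$\operatorname{trdeg}\mathbb F(P,P')\le k\,(t+2\rho-2+d).\tag{4}$$
It suffices to prove that $d\le2$, and that $d=2$ implies $t<\rho$. We may assume $d\ge1$.

Let $\xi_a,\eta_a\in\mathbb Z^d$ be the components of $g_a,h_a$ in the second factor. These vectors generate $\mathbb Z^d$, and they vanish for $a\in B$. Call $a$ *exceptional* if $(\xi_a,\eta_a)\ne(0,0)$.

**Relations in the group ring.** For each nonzero modulus $s$, define
$$A_s=\sum_{|p_i|=s}[p_i/s],\qquad A'_s=\sum_{|p'_j|=s}[p'_j/s]$$
in $\mathbb C[\Lambda]$. Suppose $a$ has modulus $r$. The part of $D_a$ with second component $s^2$ is the image of $[g_a]A_s-[h_a]A'_s$ under the injective linear map $[\lambda]\mapsto\delta_{(r^2,s^2,rs\lambda)}$. The rest of $D_a$ is a single atom at $(r^2,0,0)$.

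Since $D_a$ is nonzero and has total mass zero,
$$[g_a]A_s\ne[h_a]A'_s\quad\text{for some }s\text{ depending on }a.\tag{5}$$
Relation (3) gives, for all $a$ and $s$,
$$\Big([g_a]-\sum_b\kappa_{ab}[g_b]\Big)A_s=\Big([h_a]-\sum_b\kappa_{ab}[h_b]\Big)A'_s.\tag{6}$$

A character $\chi$ of $U$ induces a ring homomorphism from $\mathbb C[\Lambda]$ to the Laurent polynomials in $w=(w_1,\dots,w_d)$. By uniqueness of Fourier coefficients, every nonzero element has a nonzero image for some $\chi$.

Fix $s$ and $\chi$, and let $A,A'$ be the images of $A_s,A'_s$. Then (6) becomes
$$(\hat g_a-\alpha_a)A=(\hat h_a-\beta_a)A'\qquad(a\in M).\tag{7}$$
Here $\alpha_a,\beta_a$ are constants, and $\hat g_a,\hat h_a$ are nonzero multiples of $w^{\xi_a},w^{\eta_a}$.

Taking the trivial character and summing over $s$ gives
$$(w^{\xi_a}-\kappa_a)Q=(w^{\eta_a}-\kappa_a)Q',\qquad\kappa_a=\sum_b\kappa_{ab}.\tag{8}$$
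No terms cancel in $Q$ or $Q'$, because their coefficients count points. Their sets of exponents are therefore $\{-\xi_a:a\in M\}$ and $\{-\eta_a:a\in M\}$. Both sets contain $0$.

**Claim 1: Some $\xi_a$ is nonzero, and some $\eta_a$ is nonzero.**

Suppose all $\xi_a$ vanish. Since $d\ge1$, some $\eta_a\ne0$. For this $a$, the left side of (8) is constant and the right side is nonzero. Thus $Q'$ is a unit of the Laurent ring, that is, a monomial. But $Q'$ has the two exponents $0$ and $-\eta_a$, a contradiction. The other assertion is symmetric.

**Claim 2: For every exceptional $c$, the vectors $\xi_c,\eta_c$ span $\mathbb R^d$.**

Fix any $a\in M$. By (5), we can choose $s$ and $\chi$ with $\hat g_aA\ne\hat h_aA'$. If $A'=0$, then $A\ne0$, and the equations (7) force all the exponents $\xi$ to vanish, contrary to Claim 1. So $A'\neq0$, and in the same way $A\ne0$. Put $R=A/A'$.

Since $c$ is exceptional, at least one of $\hat g_c-\alpha_c$ and $\hat h_c-\beta_c$ is nonzero. By (7) both are, and
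$$R=\frac{\hat h_c-\beta_c}{\hat g_c-\alpha_c}.$$

Let $\omega$ be a linear functional on $\mathbb R^d$ that vanishes on $\xi_c$ and $\eta_c$. Let $\partial$ be the derivation defined by $\partial w^\xi=\omega(\xi)w^\xi$. Then $\partial R=0$. Applying $\partial$ once and twice to $R(\hat g_a-\alpha_a)=\hat h_a-\beta_a$ gives
$$\omega(\xi_a)R\hat g_a=\omega(\eta_a)\hat h_a,\qquad\omega(\xi_a)^2R\hat g_a=\omega(\eta_a)^2\hat h_a .$$
If one of $\omega(\xi_a),\omega(\eta_a)$ is nonzero, then both are, and dividing the equations shows that they are equal. This gives $R\hat g_a=\hat h_a$, contrary to the choice of $s$ and $\chi$.

Thus $\omega(\xi_a)=\omega(\eta_a)=0$. Since $a$ was arbitrary, $\omega=0$. This proves the claim, and in particular $d\le2$.

**Claim 3: If $d=2$, then $t<\rho$.**

Suppose $d=2$ and $t=\rho$. Each modulus then has exactly one basis element. Since $D_a\ne0$, we get $\kappa_a\ne0$ for all $a$. By Claim 2, $\xi_a$ and $\eta_a$ are linearly independent for exceptional $a$.

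Write $N(\cdot)$ for the convex hull of the exponents of a Laurent polynomial. It takes products to Minkowski sums, so (8) gives
$$N(Q)+[0,\xi_a]=N(Q')+[0,\eta_a]\tag{9}$$
for every exceptional $a$. Add this identity for $a$ to the reversed identity for an exceptional $c$, and cancel the convex set $N(Q)+N(Q')$. We obtain
$$[0,\xi_a]+[0,\eta_c]=[0,\eta_a]+[0,\xi_c].$$

A sum of two segments determines the set of their directions. As $\xi_a$ is not parallel to $\eta_a$, it is parallel to $\xi_c$. This holds for all exceptional $c$, so $N(Q)$ lies on the line $\mathbb R\xi_a$. The left side of (9) then lies on this line, while the right side contains a segment parallel to $\eta_a$. This is a contradiction.

Claims 2 and 3 give $t+d\le\rho+1$, and (4) completes the proof. ∎

### A.3 Proof of Theorem 1

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_n$ be generic, and let $P,P'$ be any configurations. Suppose that some differences $D_a=\mu_i-\mu'_j$ span a space of dimension $\rho$, and that $\int\varphi_q\,dD_a=0$ for all $a$ and $q$. Then $\operatorname{trdeg}\mathbb F(P,P')\ge n\rho$.*

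*Proof.* Let $C$ be the number of monomials of degree at most $2m^2$ on $\mathbb R^{4k}$. Form the matrix of integrals of these monomials against the $D_a$. Its entries lie in $\mathbb F=\mathbb F(P,P')$. The $D_a$ are supported on a common set of at most $2m^2$ points, so by interpolation the matrix has rank $\rho$.

The coefficient vector of each $\varphi_q$ lies in its kernel. Hence $\rho$ of its coefficients are $\mathbb F$-linear combinations of the other $C-\rho$. Algebraic independence of all $nC$ coefficients now gives
$$nC\le\operatorname{trdeg}\mathbb F+n(C-\rho).\qquad∎$$

Take $n=3k$. Since $3k\rho>k(3\rho-1)$, Proposition 3 and Lemma 2 imply:

$(*)$ *No set $M$ satisfying the assumptions of Proposition 3 has $v_i=v'_j$ for all $(i,j)\in M$.*

**Completeness.** Let $P,P'\in\Omega_k$, and suppose $v_i=v'_{\pi(i)}$ for a permutation $\pi$. The first $k$ channels give $|p_i|=|p'_{\pi(i)}|$. If $P=0$, then $P'=0$. Otherwise take $M=\{(i,\pi(i)):p_i\ne0\}$. By $(*)$, some $D_a$ vanishes. Lemma 1 then shows that $P$ and $P'$ are equivalent.

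**Level sets.** Suppose all symmetries of $P\in\Omega_k$ have $\theta_1=1$. In particular, $P\ne0$. Assume that every level set has sum zero, and take $P'=P$ and
$$M=\{(i,j):v_i=v_j,\ z_i\ne z_j\}.$$
The two points of such a pair have equal, nonzero moduli. Every nonzero $p_i$ has $z_i\ne0$, so its level set contains some $j$ with $z_j\ne z_i$. Thus $i$ occurs in $M$ in both positions.

No $D_a$ vanishes, since Lemma 1 would then give a symmetry with $\theta_1=z_j/z_i\ne1$. This contradicts $(*)$.

The encoder is therefore faithful on $\Omega_k$, and Proposition 2 gives universality. ∎

### A.4 Proof of Theorem 2

**Lemma 3.** *Let $F:\mathbb C^5\to\mathbb R^{15}$ be continuous, with $F(\theta u)=F(u)$ for $\theta\in\mathbb S$. Then $F(u)=F(u')$ for some Hermitian-orthogonal $u,u'$ with $\|u\|^2+\|u'\|^2=1$.*

*Proof.* Let $Y$ be the manifold of ordered pairs $(L,L')$ of orthogonal complex lines in $\mathbb C^5$. It is closed and has dimension $14$. Swapping the lines is a free involution. Let $a$ be the first Stiefel–Whitney class of the double cover $Y\to Y/{\pm}$.

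We first show that $a^{14}\ne0$. Let $E$ be the real rank-three bundle over the Grassmannian $\mathrm{Gr}_2(\mathbb C^5)$ whose fibre consists of the traceless Hermitian operators on the plane. Passing to eigenlines identifies the sphere bundle of $E$ with $Y$, and its projective bundle with $Y/{\pm}$.

If the tautological plane bundle splits as $L\oplus L'$, then $E=\mathbb R\oplus\mathrm{Hom}(L,L')$. By the splitting principle, the total Stiefel–Whitney class of $E$ is $1+c$, where $c$ is the first Chern class of the plane bundle modulo $2$. The projective bundle relation is thus $a^3=ca$, so $a^{14}=c^6a^2$. This class is nonzero, because $\mathrm{Gr}_2(\mathbb C^5)$ has complex dimension $6$ and odd Plücker degree $5$.

Consequently, a smooth odd map $g:Y\to\mathbb R^{14}$ transverse to zero has an odd number of pairs of zeros. Fix such a map.

Give $Y\times[-1,1]$ the involution $(L,L',\tau)\mapsto(L',L,-\tau)$. For unit vectors $u\in L$ and $u'\in L'$, define
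$$\Gamma=F\Big(\sqrt{\tfrac{1+\tau}2}\,u\Big)-F\Big(\sqrt{\tfrac{1-\tau}2}\,u'\Big),\qquad\Gamma_0=\big(g(L,L'),\tau\big).$$
Both maps are well defined and odd. They are therefore sections of the same rank-$15$ bundle over the quotient, a compact $15$-manifold whose boundary is $Y\times\{1\}$.

Suppose $\Gamma$ has no zero. On the boundary it equals $F(u)-F(0)$, which factors through $\mathbb{CP}^4$. Since $\mathbb{CP}^4$ has dimension $8<14$, this boundary map is null-homotopic in $\mathbb R^{15}\setminus\{0\}$. The boundary map $(g,1)$ of $\Gamma_0$ is null-homotopic too.

Sections whose boundary values are homotopic through nonvanishing ones have the same number of zeros modulo $2$. But $\Gamma_0$ has an odd number of transverse zeros on the quotient, and $\Gamma$ has none. This is a contradiction. ∎

For $u\in\mathbb C^5$, let $Z(u)$ be the cloud that lists the coordinates of $u$ with multiplicities
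$$1,\ 2,\ 4,\ 8,\ m-15 .$$
Since $m\ge31$, these numbers have distinct subset sums. The multiplicity of a point in $Z(u)$ therefore tells which coordinates of $u$ equal it. Hence $Z(u)$ and $Z(u')$ are equivalent only if $u'=\theta u$ for some $\theta\in\mathbb S$.

The pairs $(Z(u),Z(u'))$ with $u\perp u'$ and $\|u\|^2+\|u'\|^2=1$ thus form a compact set of inequivalent pairs.

Let $V$ have three channels. By permutation equivariance, equal points receive equal features. So $V(Z(u))$ is described by five vectors in $\mathbb R^3$, which define a map $F$ as in Lemma 3. The lemma gives a pair with $V(Z(u))=V(Z(u'))$. ∎

### A.5 Proof of Theorem 3

**(i)** Two configurations have $8m$ real coordinates in total, so $\operatorname{trdeg}\mathbb F(P,P')\le8m$. Lemma 2, with $n=8m+1$ and $\rho=1$, shows that $v_i=v'_j$ implies $\mu_i=\mu'_j$.

Suppose $P$ and $P'$ have the same multiset of features. If $P$ has a full point, they are equivalent by Lemma 1. Otherwise all their points have the form $(z,0)$ or $(0,x)$. The view of a nonzero point $(z,0)$ determines the nonzero points of that form up to a common rotation, and the same holds for $(0,x)$. The two rotations act independently, so $P$ and $P'$ are equivalent.

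Now suppose all symmetries of $P$ have $\theta_1=1$. Then $Z\ne0$. If some $p_i$ is full, Lemma 1 shows that $z_j=z_i$ throughout the level set of $i$.

If no point is full, choose $i$ with $z_i\ne0$. For $j$ in its level set, equality of views shows that the rotation $z_j/z_i$ preserves the multiset $Z$. As there are no full points, $(z_j/z_i,1)$ is a symmetry of $P$, so again $z_j=z_i$.

In both cases the level set has nonzero sum. The encoder is faithful, and Proposition 2 applies.

**(ii)** Put $n=m-3$ and $N=\lceil n/2\rceil$. The set
$$\Sigma=\{u\in\mathbb C^N:\max_j|u_j|=1\}$$
is a centrally symmetric sphere of dimension $2N-1\ge m-4$.

For $u\in\Sigma$, let $W(u)$ be the multiset of $n$ complex numbers whose power sum of degree $2j-1$ is $u_j$ for $1\le j\le N$, and whose power sums of even degree between $2$ and $n$ vanish. By Newton's identities, $W(u)$ exists and is unique. It depends continuously on $u$, and $W(-u)=-W(u)$.

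For $\epsilon=\pm1$ and $y\in\{1,\dots,N\}$, let $P_\epsilon(u,y)$ have the points
$$(1,\epsilon),\quad(-1,-\epsilon),\quad(y,0),\quad(0,w)\ \text{ for }w\in W(u).$$
These configurations, in all orderings, form a compact set $K$. Choose polynomials $\lambda_j$ with $\lambda_j(2+y^2)=\delta_{jy}$ for $1\le y\le N$, and define
$$f(P)=\sum_{j=1}^N\lambda_j(\|Z\|^2)\Big(\sum_iz_i\,\overline{x_i}^{\,2j-1}\Big)\Big(\sum_ix_i^{2j-1}\Big).$$
Then $f\in\mathcal R_2(m)$ and $f(P_\epsilon(u,y))=2\epsilon u_y$.

Let $V$ be entrywise with $\ell\le m-4$ channels, and put
$$\Phi(u)=\sum_{w\in W(u)}\varphi\big((1,1),\,(0,|w|^2),\,(0,w)\big)\in\mathbb R^\ell .$$
By the Borsuk–Ulam theorem, $\Phi(u)=\Phi(-u)$ for some $u\in\Sigma$. Since $\Phi$ does not involve $y$, we can now choose $y$ with $|u_y|=1$.

Compare $P_+(u,y)$ and $P_-(u,y)$, with $W(u)$ listed in the same order. The views of all points but the first two are independent of $\epsilon$. The first two points have features $\Phi(\epsilon u)$ and $\Phi(-\epsilon u)$, plus terms independent of $\epsilon$.

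Hence the two configurations have the same $V$ and the same $Z$. Their values of $f$ are at distance $4$, which proves the error bound.

Finally, the two configurations are inequivalent. An equivalence would fix $(y,0)$, the only nonzero point with second coordinate zero. It would thus have $\theta_1=1$ and preserve $f$. So $V$ is not complete. ∎

### A.6 Proof of Theorem 4

It suffices to treat $k=3$, since further clouds can be set to zero. For $\epsilon=\pm1$, let $P_\epsilon$ consist of
$$\pm(1,1,0),\qquad\pm(0,1,1),\qquad\pm(1,0,\epsilon)$$
and $m-6$ zero points. Writing $p_i=(z_i,x_i,y_i)$, the invariant
$$h(P)=\Big(\sum_i\overline{z_i}x_i\Big)\Big(\sum_i\overline{x_i}y_i\Big)\Big(\sum_i\overline{y_i}z_i\Big)$$
equals $8\epsilon$ on $P_\epsilon$. The two configurations are therefore inequivalent.

Each nonzero point sees its own pair as $\pm|p_i|^2$. It sees each other pair as $\pm1$ in the one coordinate they share. Its view thus depends only on $|p_i|^2$, and not on $\epsilon$. The same is true of the zero points.

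Call $(e_{ij},\delta_{ij})$ the *colour* of the entry $(i,j)$. We claim that in every layer of an order-two encoder, the entries are a function of their colour, and that this function is the same for $P_+$ and $P_-$. Here vectors and scalars are regarded as tensors by repetition.

The claim holds for the input and is preserved by entrywise maps. By the classification in [14], an equivariant affine layer forms the entry $(i,j)$ from the following quantities, with coefficients that depend only on $\delta_{ij}$:

- the entries $(i,j)$, $(j,i)$, $(i,i)$ and $(j,j)$;
- the row and column sums at $i$ and at $j$;
- the trace, the total sum and a constant.

The colour of $(i,j)$ determines the colours of the four entries. By the description of the views, it also determines the row and column sums, and the global sums agree for $P_+$ and $P_-$. The claim follows by induction. Hence $V(P_+)=V(P_-)$, and $V$ is not complete.

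For $m\ge7$, replace one zero point by $(2,0,0)$. Each view $\mu_i$ is still independent of $\epsilon$, and so is $Z$. Every function $H(V(P),Z)$ with $V$ entrywise therefore takes the same value on the two configurations. However, $h(P)\sum_iz_i$ belongs to $\mathcal R_3(m)$ and takes the values $\pm16$ on them. ∎
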